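# Bounded-shape mean-partition polytopes on the line: vertices, inequalities and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Split $n$ real numbers into $p$ labelled nonempty parts whose sizes obey lower and upper bounds, and record the mean of each part. Chang, Hwang and Rothblum left open whether the convex hull of the resulting vectors can be described efficiently. We show that it has at most $p!\,[(p-1)(n-p)+1]$ vertices and that this bound is attained. For distinct numbers and unrestricted sizes we give a complete system of inequalities. For variable $p$, linear objectives can be optimized in polynomial time if the parts share one upper bound, whatever their lower bounds. With individual upper bounds the problem is strongly NP-hard, even for the numbers $1,\ldots,n$. In that case the polytopes have, in general, no linear description of polynomial size, even with additional variables.

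**Keywords** Partition problems · Means · Polytopes · Extended formulations · Computational complexity

## 1 Introduction

Let real numbers $\theta^1\le\cdots\le\theta^n$ be attached to the elements of $N=\{1,\ldots,n\}$. By a *partition* we mean a sequence $\pi=(\pi_1,\ldots,\pi_p)$ of disjoint nonempty sets covering $N$. Its *shape* is $(|\pi_1|,\ldots,|\pi_p|)$. One part *precedes* another if all its elements are smaller than those of the other, and $\pi$ is *consecutive* if each part is an interval of $N$. Write

$$\bar\theta^S=\frac1{|S|}\sum_{i\in S}\theta^i\qquad\text{and}\qquad \bar\theta^\pi=(\bar\theta^{\pi_1},\ldots,\bar\theta^{\pi_p}).\tag{1.1}$$

Fix integers $1\le L_j\le U_j$ with $\sum_jL_j\le n\le\sum_jU_j$, and call $\pi$ *feasible* if $L_j\le|\pi_j|\le U_j$ for every $j$. The *bounded-shape mean-partition problem* is to maximize $g(\bar\theta^\pi)$ over feasible partitions, for a given function $g$. The associated *mean-partition polytope* is

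$$\bar P=\operatorname{conv}\{\bar\theta^\pi:\pi\text{ is feasible}\}.\tag{1.2}$$

When $g$ is quasi-convex, some vertex of $\bar P$ is optimal. The numbers $\theta^i$ are listed in the input, so polynomial time allows polynomial dependence on $n$.

The theory is well developed when sums take the place of means; see [7, 11]. A bounded-shape sum-partition polytope is a linear image of a network flow polytope, so it has a short description and linear optimization over it is easy. Less is known about means. Anily and Federgruen [1] gave conditions on separable objectives under which consecutive partitions, or ones with extreme part sizes, are optimal. Gal and Klots [6] maximized the sum of the parts' weighted averages, and Chang and Hwang [2] studied supermodularity.

Chang, Hwang and Rothblum [3] described $\bar P$ when only one shape is feasible, by rescaling the sum-partition polytope. The scaling varies with the shape, and they left the efficient description of polytopes with several shapes open. For a set $\Delta$ of shapes they bounded the number of vertices by $p!\,|\Delta|$, which can be as large as $p!\binom{n-1}{p-1}$.

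This paper answers their question for bounded shapes. In Sect. 2 we show that every vertex comes from a partition specified by an ordering of the parts and one further integer. For fixed $p$, the bound on the number of vertices thus falls from order $n^{p-1}$ to order $n$. In Sect. 3 we show that the new bound is exact, and we obtain a complete system of inequalities for unrestricted shapes and distinct $\theta^i$.

The last two sections let $p$ vary. Sect. 4 solves linear problems with a common upper bound and arbitrary lower bounds in $O(p^3n^2)$ operations. Sect. 5 contains the main result: with individual upper bounds, the stable set polytope of every graph is an affine image of a face of some $\bar P$. Here $\theta^i=i$, all lower bounds equal 1, $p$ is linear in the size of the graph, and $n$ is polynomial in $p$. Strong NP-hardness follows, as does an unconditional lower bound of $2^{\Omega(p/\log p)}$ on the worst-case size of linear descriptions.

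For $\theta^i=i$ our problem resembles scheduling with controllable processing times, introduced by Vickson [15]. The NP-hardness proofs for that problem in [10, 16] use processing times written in binary, which here would make $n$ exponentially large. Chen, van der Gaast and Zhang [4] prove strong NP-hardness for a different model, in which each job has an arbitrary list of processing modes with tail times. Their proof, like ours, uses the matrix with entries $\min\{i,j\}$.

## 2 Reduction of bounded-shape problems to window partitions

We begin with the classical rearrangement principle, known in scheduling as Smith's rule [14].

**Lemma 2.1** *Suppose the $\theta^i$ are distinct, and let $c\in\mathbb R^p$. A partition $\pi$ of shape $(n_1,\ldots,n_p)$ maximizes $c\cdot\bar\theta^\pi$ among partitions of that shape if and only if $\pi_i$ precedes $\pi_j$ whenever $c_i/n_i<c_j/n_j$. In particular, some maximizer is consecutive.*

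*Proof* Each number placed in part $j$ receives the coefficient $c_j/n_j$. If the condition fails, exchanging two elements improves the objective. All partitions satisfying the condition assign the same sequence of coefficients to $\theta^1,\ldots,\theta^n$. □

To compare different shapes, set

$$s=n-\sum_jL_j,\qquad r_j=\min\{U_j-L_j,s\},\qquad r=\sum_jr_j .$$

Given an ordering $\sigma$ of the parts, form a row of $r$ tokens: first $r_{\sigma_1}$ labelled $\sigma_1$, then $r_{\sigma_2}$ labelled $\sigma_2$, and so on. For an integer $0\le t\le r-s$, select the tokens in positions $t+1,\ldots,t+s$. Give part $j$ the size $L_j$ plus the number of selected tokens labelled $j$. The consecutive partition with these sizes and order $\sigma$ is feasible. We call it a *window partition*.

The next proof uses a chain version of the Will Rogers phenomenon, in which moving an element from one group to another raises both means.

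**Lemma 2.2** *Suppose the $\theta^i$ are distinct, and $c$ has $k$ negative and $p-k$ positive coordinates. Let $\pi$ be a consecutive partition maximizing $c\cdot\bar\theta^\pi$ over all feasible partitions. Number its parts in order of precedence, and let $n_j=|\pi_j|$. Then $c_1,\ldots,c_k$ are the negative coordinates, and:*

(a) *if $k<i<j$, then $n_i=U_i$ or $n_j=L_j$;*

(b) *if $i<j\le k$, then $n_i=L_i$ or $n_j=U_j$;*

(c) *$\pi$ is a window partition with $t\le r_1+\cdots+r_k\le t+s$.*

*Proof* Lemma 2.1 gives the assertion about signs. If (a) fails for $i,j$, increase $n_i$ by one and decrease $n_j$ by one, keeping the parts consecutive and in the same order. Part $i$ gains a number larger than those it holds, the parts between $i$ and $j$ shift up by one position, and part $j$ loses its smallest number. The means of parts $i,\ldots,j$ all increase and the others are unchanged. This contradicts optimality.

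If (b) fails, the opposite change lowers the means of parts $i,\ldots,j$, again a contradiction.

By (a), the numbers $n_j-L_j$ with $j>k$ count the labels in an initial segment of the tokens of parts $k+1,\ldots,p$. By (b), those with $j\le k$ count the labels in a final segment of the tokens of parts $1,\ldots,k$. The two segments adjoin and have total length $s$, which proves (c). □

**Theorem 2.3** *The polytope $\bar P$ is the convex hull of the mean vectors of the window partitions. Its number of vertices is at most*

$$p!\,(r-s+1)\le p!\,[(p-1)(n-p)+1].\tag{2.1}$$

*Every bounded-shape problem with quasi-convex $g$ has an optimal window partition.*

*Proof* By Lemmas 2.1 and 2.2, the maximum of $c\cdot\bar\theta^\pi$ over feasible partitions equals its maximum over window partitions, provided the $\theta^i$ are distinct and no $c_j$ vanishes. Both maxima are continuous in $(c,\theta)$, so they always agree. Hence the two convex hulls coincide. The count follows from $r\le ps$ and $s\le n-p$. Finally, a quasi-convex function attains its maximum over a polytope at a vertex. □

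This reduction in the number of shapes is special to scalar data.

**Example 2.1** Attach the vector $(i,i^2)$ to element $i$, and allow all shapes. Let $\pi^*$ be any consecutive partition. Write $n_j^*$ for the size of $\pi_j^*$ and $\mu_j$ for its midpoint. The quantity

$$\sum_j\frac1{n_j^*\,|\pi_j|}\sum_{i\in\pi_j}(i-\mu_j)^2$$

is an affine function of the vector means of the parts of $\pi$. It is at least $\sum_j(|\pi_j|^2-1)/(12n_j^*)$, with equality exactly when each $\pi_j$ is an interval centred at $\mu_j$. By the Cauchy–Schwarz inequality, this lower bound is smallest exactly when $|\pi_j|=n_j^*$ for all $j$. Thus $\pi^*$ is the unique minimizer, and the polytope has at least $p!\binom{n-1}{p-1}$ vertices. □

## 3 Mean-partition polytopes with unrestricted shapes

In this section $n>p\ge2$, the $\theta^i$ are distinct, and $L_j=1$, $U_j=n$ for all $j$. Then $r_j=s=n-p$, and $\bar P$ is invariant under permutations of the coordinates. The window partitions with the natural order have mean vectors

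$$y^{km}=\big(\theta^1,\ldots,\theta^{k-1},\ \bar\theta^{\{k,\ldots,m\}},\ \bar\theta^{\{m+1,\ldots,k+s+1\}},\ \theta^{k+s+2},\ldots,\theta^n\big),\tag{3.1}$$

where $1\le k\le p-1$ and $k\le m\le k+s$. For $0\le k\le p$, let $C_k$ be the cone of vectors with $c_1\le\cdots\le c_k\le0\le c_{k+1}\le\cdots\le c_p$.

**Lemma 3.1** *If $c\in C_k$ and $1\le k\le p-1$, then $c\cdot x$ is maximized over $\bar P$ at $y^{km}$ for some $m$. If $c\in C_0$, it is maximized at $y^{1,s+1}$. If $c\in C_p$, it is maximized at $y^{p-1,p-1}$.*

*Proof* By continuity we may take $c$ in the interior of its cone. Relabelling parts preserves feasibility, so a consecutive maximizer has its parts in the natural order. Each part has $s$ tokens. By Lemma 2.2(c), only tokens labelled $k$ or $k+1$ can therefore be selected. □

**Theorem 3.2** *For $\theta^i=i^2$ and unrestricted shapes, $\bar P$ has exactly $p!\,[(p-1)(n-p)+1]$ vertices. Thus the bound in (2.1) is best possible for all $n>p\ge2$.*

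*Proof* The mean of $i^2$ over $a\le i\le b$ is $(a^2+ab+b^2)/3+(b-a)/6$. Hence, up to terms independent of $m$,

$$y^{km}_k=\frac{m^2}3+\frac{(2k+1)m}6,\qquad y^{km}_{k+1}-y^{km}_k=\frac{(s+2)m}3 .$$

Fix $k$ and $m_0\in\{k,\ldots,k+s\}$. Choose $c$ in the interior of $C_k$ with

$$c_{k+1}=\frac{2m_0+k+1/2}{s+2},\qquad c_k=-1-c_{k+1}.$$

Then $c\cdot y^{km}$ equals $-(m-m_0)^2/3$ plus a constant. By Lemma 3.1, $y^{km_0}$ maximizes every linear function sufficiently close to $c$, so it is a vertex.

The $(p-1)s+1$ windows give different shapes. They also give different mean vectors, since the first mean determines the first part, the second mean then determines the second part, and so on. Each of these vectors has strictly increasing coordinates. Permuting coordinates therefore gives the stated number of vertices, and Theorem 2.3 excludes any others. □

We turn to inequalities. Write $x(I)=\sum_{j\in I}x_j$, and let $I^c$ be the complement of $I$ in $\{1,\ldots,p\}$. Let $\underline\lambda_k$ be the sum of the first $k$ coordinates of $y^{p-1,p-1}$, and $\overline\lambda_k$ the sum of the last $k$ coordinates of $y^{1,s+1}$. For $1\le k\le p-1$, consider the planar points

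$$q_{km}=\Big(\sum_{j\le k}y_j^{km},\ \sum_{j>k}y_j^{km}\Big),\qquad k\le m\le k+s.$$

Both coordinates increase strictly with $m$. Let $\mathcal L_k$ consist of the pairs $(\rho,h)$ for which the line $\eta=\rho\xi+h$ contains an edge of the upper concave envelope of these points. There are at most $s$ such pairs, and each has $\rho>0$.

**Theorem 3.3** *For distinct $\theta^i$ and unrestricted shapes, $\bar P$ is the solution set of*

$$\underline\lambda_{|I|}\le x(I)\le\overline\lambda_{|I|}\qquad(I\ne\emptyset),\tag{3.2}$$

$$x(I^c)\le\rho\,x(I)+h\qquad\big(1\le|I|\le p-1,\ (\rho,h)\in\mathcal L_{|I|}\big).\tag{3.3}$$

*Proof* Up to a permutation, the coefficient vector of each inequality lies in $C_p$, $C_0$ or $C_{|I|}$. Validity therefore follows from Lemma 3.1.

Conversely, let $x$ satisfy the system. It suffices to find, for every $c$, a point $y\in\bar P$ with $c\cdot x\le c\cdot y$. By symmetry assume $c\in C_k$. If $k=0$, then $c$ is a nonnegative combination of the indicator vectors of the sets $\{i,\ldots,p\}$, and (3.2) shows that $y=y^{1,s+1}$ works. Similarly, $y=y^{p-1,p-1}$ works if $k=p$.

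Otherwise put $\xi=x(\{1,\ldots,k\})$ and $\eta=x(\{k+1,\ldots,p\})$. Then

$$c\cdot x=-\sum_{i<k}(c_{i+1}-c_i)\,x(\{1,\ldots,i\})+\sum_{i>k+1}(c_i-c_{i-1})\,x(\{i,\ldots,p\})+c_k\xi+c_{k+1}\eta .$$

By (3.1) and (3.2), the contribution of the two sums does not decrease when $x$ is replaced by any $y^{km}$. The first coordinate of $q_{kk}$ is $\underline\lambda_k$, and the second coordinate of $q_{k,k+s}$ is $\overline\lambda_{p-k}$. Hence (3.2) and (3.3) place $(\xi,\eta)$ in

$$\operatorname{conv}\{q_{km}:k\le m\le k+s\}+\{(a,b):a\ge0\ge b\}.$$

Since $c_k\le0\le c_{k+1}$, the function $c_k\xi+c_{k+1}\eta$ is maximized on this set at some $q_{km}$. For that $m$ we have $c\cdot x\le c\cdot y^{km}$. □

The inequalities (3.2) define the relaxation $K^\Pi$ considered in [3]. For unrestricted shapes, adding (3.3) makes that relaxation exact.

**Example 3.1** If $\theta^i=i$, each $\mathcal L_k$ has one member, with $\rho=1$. For $n=4$ and $p=2$, the data of [3, Example 4.1], the system reduces to $4\le x_1+x_2\le6$ and $|x_1-x_2|\le2$. The vertices are $(1,3)$, $(2,4)$, $(4,2)$ and $(3,1)$. □

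## 4 Mean-partition problems with a common upper bound

Now let $U_1=\cdots=U_p=U_*$, with arbitrary lower bounds. The choice $U_*=n$ covers problems without upper bounds. Call $c$ *regular* if its coordinates are nonzero and distinct and the ratios $c_j/L_j$ are distinct. Put $J^+=\{j:c_j>0\}$.

**Lemma 4.1** *Suppose the $\theta^i$ are distinct, $c$ is regular and $J^+\ne\emptyset$. Let $\pi$ be a consecutive maximizer of $c\cdot\bar\theta^\pi$. There is an $f\in J^+$ such that the sets $B$ and $T$ of indices in $J^+$ whose parts respectively precede and follow $\pi_f$ have these properties.*

(a) *The parts indexed by $B$ have size $U_*$ and occur in increasing order of $c_j$. Those indexed by $T$ have size $L_j$ and occur in increasing order of $c_j/L_j$.*

(b) *No $i\in T$ and $j\in B$ satisfy both $c_j>c_i$ and $c_j/L_j>c_i/L_i$.*

*Proof* Among the parts indexed by $J^+$, let $\pi_f$ be the first of size less than $U_*$, or the last if there is none. Lemmas 2.1 and 2.2(a) give (a).

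Suppose $i,j$ violate (b). If $L_j\le L_i$, interchanging the sets $\pi_i$ and $\pi_j$ is feasible and gains $(c_j-c_i)(\bar\theta^{\pi_i}-\bar\theta^{\pi_j})>0$.

If $L_j>L_i$, give part $j$ the $L_j$ largest elements of $\pi_i\cup\pi_j$, and give part $i$ the rest. This is feasible, since $L_i\le U_*+L_i-L_j\le U_*$. List the affected elements from the largest down. Their coefficients in the objective change by $c_j/L_j-c_i/L_i>0$ for the first $L_i$ elements, by $c_j/L_j-c_j/U_*\ge0$ for the next $L_j-L_i$, and by a constant for the others. The changes sum to zero, so this constant is negative. Weight has thus moved from smaller numbers to larger ones, and the objective has increased. Both cases contradict optimality. □

**Theorem 4.2** *If all upper bounds are equal, then for any lower bounds and any $c\in\mathbb R^p$, a feasible partition maximizing $c\cdot\bar\theta^\pi$ can be found with $O(p^3n^2)$ arithmetic operations and comparisons.*

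*Proof* Assume first that $c$ is regular and the $\theta^i$ are distinct. For $f\in J^+$, a set $X\subseteq J^+\setminus\{f\}$ and an interval $Z\subseteq N$, define $V_f(X,Z)$ as follows. Let $V_f(\emptyset,Z)$ be $c_f\bar\theta^Z$ if $L_f\le|Z|\le U_*$, and $-\infty$ otherwise. For $X\ne\emptyset$, let $j\in X$ have the largest ratio $c_j/L_j$, and let $i\in X$ have the smallest coefficient $c_i$. Set

$$V_f(X,Z)=\max\big\{c_j\bar\theta^{Z'}+V_f(X\setminus\{j\},Z\setminus Z'),\ \ c_i\bar\theta^{Z''}+V_f(X\setminus\{i\},Z\setminus Z'')\big\}.\tag{4.1}$$

Here $Z'$ consists of the last $L_j$ elements of $Z$, and $Z''$ of its first $U_*$ elements. A term is $-\infty$ if $Z$ is too short. Every finite value is realized by a division of $Z$ among the parts in $X\cup\{f\}$ that respects their bounds.

Let $\pi,f,B,T$ be as in Lemma 4.1, and suppose that the interval $Z$ is the union of the parts of $\pi$ indexed by $X\cup\{f\}$. By Lemma 4.1(b), either $j\in T$ or $i\in B$. By Lemma 4.1(a), we have $\pi_j=Z'$ in the first case and $\pi_i=Z''$ in the second. By induction, the divisions examined by (4.1) include the one induced by $\pi$.

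The parts with negative coefficients are treated in the same way, after replacing $(c,\theta)$ by $(-c,-\theta)$ and reversing $N$. In $\pi$ these parts occupy an initial interval, possibly empty. Trying all $n+1$ initial intervals, and optimizing separately on the two sides over all choices of $f$, therefore finds an optimum.

Every set $X$ reached from $J^+\setminus\{f\}$ has the form

$$\{j\in J^+\setminus\{f\}:c_j/L_j\le a,\ c_j\ge b\}.$$

There are at most $p^2$ such sets for each $f$. Their transitions can be prepared in $O(p^4)$ operations in total, and all interval means in $O(n^2)$. Each of the $O(p^3n^2)$ values then takes constant time.

For general $c$, run the recursion with the signs and orderings of $(c_j+\varepsilon^j)_j$ for all sufficiently small $\varepsilon>0$. The family of feasible partitions examined depends only on these signs and orderings, on $n$ and on the bounds. It contains an optimum for the perturbed coefficients and every strictly increasing $\theta$. By continuity it contains an optimum for the original data. □

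## 5 Mean-partition polytopes with individual upper bounds

The *stable set polytope* $\operatorname{STAB}(G)$ of a graph $G=(V,E)$ is the convex hull of the indicator vectors of its stable sets. The *extension complexity* of a polytope is the least number of inequalities in a linear system, with equations and additional variables allowed, whose solution set maps affinely onto it. Extension complexity cannot increase on passing to a face or an affine image. This is the standard way of transferring lower bounds; see [5].

We first record an upper bound.

**Proposition 5.1** *For arbitrary bounds, $\bar P$ has extension complexity $O(2^ppn^2)$, and linear objectives can be optimized in $O(2^ppn^2)$ operations.*

*Proof* Form an acyclic network with nodes $(I,m)$, where $I\subseteq\{1,\ldots,p\}$ and $0\le m\le n$. For $j\notin I$ and $L_j\le k\le\min\{U_j,n-m\}$, draw an arc from $(I,m)$ to $(I\cup\{j\},m+k)$. Label it with $\bar\theta^{\{m+1,\ldots,m+k\}}$ times the $j$th unit vector. Paths from $(\emptyset,0)$ to $(\{1,\ldots,p\},n)$ correspond to feasible consecutive partitions, and their labels sum to the mean vectors. By Theorem 2.3 the polytope of unit flows maps onto $\bar P$. Linear optimization is a longest-path problem in this network. □

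From now on $\theta^i=i$ and $L_j=1$, and we *minimize* $c\cdot\bar\theta^\pi$ for positive $c$. Define

$$H(c,x)=\sum_{i=1}^p\sum_{j=1}^p\min\{c_ix_j,\,c_jx_i\}.$$

For a fixed shape $x$, Lemma 2.1 gives a minimizer whose parts are consecutive and in nonincreasing order of $c_j/x_j$. The mean of part $j$ is then $(x_j+1)/2$ plus the total size of its predecessors. So the minimum for shape $x$ is

$$\tfrac12H(c,x)+\tfrac12\sum_jc_j.\tag{5.1}$$

The function $H$ is concave in $x$ and positively homogeneous in each argument. For $x\ge0$ it is nondecreasing in $c$.

Let $G=(V,E)$ be a graph with $V=\{1,\ldots,m\}$ and all degrees in $\{1,2,3\}$. We shall give each vertex two teams of parts. The large terms of the objective will force one team to consist of singletons and the other to be *full*, meaning that its parts attain their upper bounds. The order of the singletons will then detect edges of $G$.

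**The parts.** Call the members of $V\cup E$ *sites*. For $v\in V$, let $\Lambda_v$ consist of $v$ and its incident edges. Choose distinct positive integers $W_\ell\le|V|+|E|+54$, one for each site, such that for every $v$ no nontrivial combination of $(W_\ell)_{\ell\in\Lambda_v}$ with coefficients in $\{-1,0,1\}$ vanishes. They can be chosen greedily: a site belongs to at most two sets $\Lambda_v$, each of which excludes at most $3^3$ values.

The parts are indexed by the triples $j=(v,\ell,\epsilon)$ with $v\in V$, $\ell\in\Lambda_v$ and $\epsilon\in\{0,1\}$. Thus $p=2|V|+4|E|$. The *team* $J_v^\epsilon$ consists of the triples with given $v$ and $\epsilon$, and $J_v=J_v^0\cup J_v^1$. For an edge $e=\{v,v'\}$ with $v<v'$, abbreviate

$$e_0=(v,e,0),\qquad e_1=(v',e,0),\qquad e_2=(v,e,1),\qquad e_3=(v',e,1).$$

Assign weights

$$w_{e_k}=30W_e+k\quad(0\le k\le3),\qquad w_{(v,v,0)}=30W_v+2\deg v,\qquad w_{(v,v,1)}=30W_v .$$

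These weights are distinct. The two teams of $v$ have the same total weight, which we denote by $\beta_v$.

**Lemma 5.2** *The only subsets of $J_v$ of weight $\beta_v$ are $J_v^0$ and $J_v^1$.*

*Proof* Let $S\subseteq J_v$ have weight $\beta_v$ and contain $k_\ell$ triples with site $\ell$. The remainders modulo 30 of the weights in $J_v$ sum to at most 18. Comparing $S$ with $J_v^0$ gives $|30\sum_{\ell\in\Lambda_v}(k_\ell-1)W_\ell|\le18$. The sum is therefore zero, and every $k_\ell$ equals 1.

So $S$ arises from $J_v^0$ by changing $\epsilon$ at some sites. A change at an edge adds 2 to the weight, and a change at $v$ subtracts $2\deg v$. These cancel only if no site or every site is changed. □

**The bounds and the objective.** Put $\omega=\sum_jw_j$, so that $30p\le\omega=O(p^2)$, and set

$$R=\omega^6,\qquad D=\omega^{16},\qquad K=\omega^{30}.$$

On $\mathbb R^V$ consider the positive definite bilinear form

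$$Q(\lambda,\mu)=\sum_{v,v'}\min\{v,v'\}\lambda_v\mu_{v'}=\sum_{k=1}^m\Big(\sum_{v\ge k}\lambda_v\Big)\Big(\sum_{v\ge k}\mu_v\Big).$$

Let $\psi_v=\sum_{v'}\min\{v,v'\}\beta_{v'}$, a positive integer not exceeding $\omega^2$. For $j=(v,\ell,\epsilon)$ define

$$u_j=(R+\psi_v)w_j,\qquad U_j=Ku_j,$$

and put

$$M=\sum_v(R+\psi_v)\beta_v,\qquad n=KM+p/2.$$

This specifies $\bar P$. We have $\sum_ju_j\le2\omega^7$ and $n\le\omega^{38}$.

Call $\gamma\in\mathbb R^V$ *small* if $|\gamma_v|\le\omega^{-4}$ for all $v$. For small $\gamma$ and $j=(v,\ell,\epsilon)$, put

$$t_j=v+\epsilon\gamma_v,\qquad c_j^\gamma=u_j(D+t_j).$$

The ratio $c_j^\gamma/(RDw_j)$ lies between 1 and $1+3\omega^{-4}$. Consequently

$$RDw_j\le c_j^\gamma\le RD\big(w_j+\tfrac12\big),\qquad \sum_jc_j^\gamma\le2\omega^{23}.\tag{5.2}$$

For $z\in\{0,1\}^V$, let $x^z$ be the shape in which each team $J_v^{z_v}$ consists of singletons and each team $J_v^{1-z_v}$ is full. It is feasible. Let $a^z$ have coordinate 0 on these singletons and $u_j$ on the full parts, so that $x^z$ is close to $Ka^z$.

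**Lemma 5.3** *Let $\gamma$ be small, and put $H_0=DM^2+R^2Q(\beta,\beta)$. Then $H(c^\gamma,a^z)\le H_0+R^2/4$ for every $z$. Every other integer vector $a$ with $0\le a_j\le u_j$ and $\sum_ja_j=M$ satisfies $H(c^\gamma,a)\ge H_0+3R^2/4$.*

*Proof* Suppose first that $0<a_j<u_j$ for some $j$, and write $\xi_i=a_i/u_i$. Using $c^\gamma\ge Du$, and $\min\{\xi_i,\xi_j\}\ge\xi_i\xi_j$ for $i\ne j$, we obtain

$$H(c^\gamma,a)\ge D\sum_{i,j}u_iu_j\min\{\xi_i,\xi_j\}\ge D\Big(M^2+\sum_ja_j(u_j-a_j)\Big)\ge DM^2+D.$$

This is at least $H_0+R^2$, because $D=R^2\omega^4$ and $Q(\beta,\beta)\le\omega^3$.

Otherwise $a_j=u_j$ on some set $S$ and $a_j=0$ elsewhere. Then

$$H(c^\gamma,a)=DM^2+\sum_{i,j\in S}u_iu_j\min\{t_i,t_j\}.$$

Let $\lambda_v$ be the weight of $S\cap J_v$. The summand with $i\in J_v$ and $j\in J_{v'}$ equals $R^2w_iw_j\min\{v,v'\}$ times a factor between $1-\omega^{-4}$ and $(1+\omega^{-4})^3$. Since $Q(\lambda,\lambda)\le\omega^3$,

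$$\big|H(c^\gamma,a)-DM^2-R^2Q(\lambda,\lambda)\big|\le4R^2/\omega\le R^2/4.\tag{5.3}$$

For $a=a^z$ we have $\lambda=\beta$, which proves the first assertion.

The equation $\sum_ja_j=M$ reads $\sum_v(R+\psi_v)(\lambda_v-\beta_v)=0$. Hence

$$Q(\beta,\lambda-\beta)=\sum_v\psi_v(\lambda_v-\beta_v)$$

is a multiple of $R$. Its absolute value is at most $\omega^3<R$, so it is zero. It follows that

$$Q(\lambda,\lambda)=Q(\beta,\beta)+Q(\lambda-\beta,\lambda-\beta).$$

If $a$ is not one of the $a^z$, then $\lambda\ne\beta$ by Lemma 5.2, and the last term is a positive integer. Now (5.3) completes the proof. □

**Lemma 5.4** *For small $\gamma$, every feasible partition minimizing $c^\gamma\cdot\bar\theta^\pi$ has shape $x^z$ for some $z$.*

*Proof* Let $X=\{x\in\mathbb R^p:1\le x_j\le U_j,\ \sum_jx_j=n\}$. Each vertex of $X$ has at most one coordinate strictly between its bounds, and is therefore integral. By (5.1) and concavity, every optimal shape minimizes $H(c^\gamma,\cdot)$ over $X$. Also by concavity, the set of these minimizers is a union of faces of $X$.

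Let $x$ be a minimizing vertex, and choose $f$ so that every coordinate other than $x_f$ is at a bound. For $j\ne f$, set $a_j=0$ if $x_j=1$ and $a_j=u_j$ if $x_j=U_j$. Set $a_f=M-\sum_{j\ne f}a_j$ and $\delta=x-Ka$. Then $\delta_j\in\{0,1\}$ for $j\ne f$, and $\sum_j\delta_j=p/2$. So $|\delta_f|\le p/2<K$, which forces the integer $a_f$ into $[0,u_f]$. By (5.2),

$$|H(c^\gamma,x)-KH(c^\gamma,a)|\le2\Big(\sum_jc_j^\gamma\Big)\Big(\sum_j|\delta_j|\Big)\le8p\,\omega^{23}\le\omega^{24}.$$

The same estimate holds for each pair $x^z,a^z$. Since $KR^2/2>2\omega^{24}$, Lemma 5.3 and the minimality of $x$ imply that $a=a^z$ for some $z$. Then $x$ agrees with $x^z$ outside coordinate $f$. Their coordinate sums are equal, so $x=x^z$.

The endpoints of an edge of $X$ differ in exactly two coordinates, whereas distinct shapes $x^z$ differ in at least four. No edge can therefore consist of minimizers, and every minimizer is a vertex. □

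It remains to compare the shapes $x^z$ with one another. We choose $\gamma$ to control the linear terms in this comparison. Let $\alpha(G)$ denote the largest size of a stable set of $G$.

**Lemma 5.5** *For the polytope $\bar P$ constructed above:*

(a) *some face of $\bar P$ maps affinely onto $\operatorname{STAB}(G)$;*

(b) *one can compute in polynomial time a small rational $\gamma$ and a rational $h_1$ such that $\min_{y\in\bar P}c^\gamma\cdot y=h_1-\alpha(G)$.*

*Proof* In shape $x^z$, a full part has ratio $c_j^\gamma/U_j=(D+t_j)/K<1$. This ratio is constant on each full team and increases with $v$. The singletons have ratios greater than 1, ordered as their weights are, by (5.2).

Apply Lemma 2.1 to $-c^\gamma$. It shows that the minimizers of shape $x^z$ form the following set $\Pi_z$, which is the same for all small $\gamma$. The singletons take the elements $1,\ldots,p/2$ in decreasing order of weight. The remaining elements form successive intervals $B_m,\ldots,B_1$ with $|B_v|=K(R+\psi_v)\beta_v$. The full team of $v$ divides $B_v$ in any way that respects its sizes. The intervals $B_v$ do not depend on $z$.

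Let $\pi\in\Pi_z$ and $y=\bar\theta^\pi$. Summing over the full team of $v$ gives

$$\sum_{j\in J_v^{1-z_v}}u_jy_j=b_v,\qquad\text{where}\quad b_v=\frac1K\sum_{i\in B_v}i\ \ge\ \frac{|B_v|^2}{2K}\ \ge\ K.\tag{5.4}$$

The full parts thus contribute the constant $\sum_v(D+v)b_v$ to $c^0\cdot y$.

Each vertex site has one singleton and each edge site has two. Singletons from different sites are ordered by the numbers $W_\ell$. Hence site $v$ occupies a fixed position $\rho_v$, and site $e$ occupies fixed positions $\rho_e$ and $\rho_e+1$.

For $e=\{v,v'\}$ with $v<v'$, the two singletons are $e_{2z_v}$ and $e_{1+2z_{v'}}$. The lighter one takes position $\rho_e+1$. It is $e_0$ if $z_v=0$, it is $e_1$ if $(z_v,z_{v'})=(1,0)$, and it is $e_2$ if $z_v=z_{v'}=1$. The contribution of site $e$ to $c^0\cdot y$ is therefore

$$\rho_e\big(c^0_{e_{2z_v}}+c^0_{e_{1+2z_{v'}}}\big)+c^0_{e_0}+(c^0_{e_1}-c^0_{e_0})z_v+(c^0_{e_2}-c^0_{e_1})z_vz_{v'}.$$

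All terms but the last are affine in $z$, as are the contributions of the vertex sites. So there are readily computed constants $h$ and $g_v$ with

$$c^0\cdot y=h+\sum_vg_vz_v+\sum_{e=\{v,v'\}}(c^0_{e_2}-c^0_{e_1})z_vz_{v'}.\tag{5.5}$$

Here $g_v$ is the change in the total contribution of the singletons when $z$ passes from 0 to the $v$th unit vector. By (5.2) that contribution always lies in $[0,\omega^{24}]$, so $|g_v|\le\omega^{24}$.

Next define linear functions $\Phi_v(y)=\sum_{j\in J_v^1}u_jy_j$, so that

$$c^\gamma\cdot y=c^0\cdot y+\sum_v\gamma_v\Phi_v(y).$$

If $z_v=0$, then $\Phi_v(y)=b_v$ by (5.4). If $z_v=1$, the parts in $J_v^1$ are singletons. The part $(v,v,1)$ then has position $\rho_v$, a part $e_3$ has position $\rho_e$, and a part $e_2$ with $e=\{v,v'\}$ has position $\rho_e+z_{v'}$. In both cases,

$$\Phi_v(y)=b_v-\Delta_vz_v+\sum_{e=\{v,v'\},\ v'>v}u_{e_2}z_vz_{v'},\tag{5.6}$$

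where

$$\Delta_v=b_v-\sum_{\ell\in\Lambda_v}\rho_\ell u_{(v,\ell,1)}\ \ge\ K-p\,\omega^7\ \ge\ K/2.$$

For $\eta\in\{0,1\}$ choose $\gamma_v=(g_v+\eta)/\Delta_v$. This vector is small, since $2(\omega^{24}+1)/K\le\omega^{-4}$. Put $h_\eta=h+\sum_v\gamma_vb_v$. Combining (5.5) and (5.6), we get

$$c^\gamma\cdot y=h_\eta-\eta\sum_vz_v+\sum_{e=\{v,v'\}}(c^\gamma_{e_2}-c^\gamma_{e_1})z_vz_{v'}.\tag{5.7}$$

By (5.2), each coefficient $c^\gamma_{e_2}-c^\gamma_{e_1}$ is at least $RD/2>1$.

Take $\eta=0$. By Lemma 5.4 and (5.7), the minimizing partitions are exactly the members of those $\Pi_z$ for which $z$ indicates a stable set. The convex hull of their mean vectors is a face of $\bar P$. For these partitions the last sum in (5.6) vanishes, so the affine map

$$y\longmapsto\Big(\frac{b_v-\Phi_v(y)}{\Delta_v}\Big)_{v\in V}$$

sends each of their mean vectors to its $z$. This proves (a).

Take $\eta=1$. If $z_v=z_{v'}=1$ on some edge, setting $z_v=0$ decreases (5.7). Hence the minimum is attained at a largest stable set, and Lemma 5.4 gives (b). □

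**Theorem 5.6** *For every graph $G=(V,E)$ with $V\ne\emptyset$, one can compute in polynomial time integers $p=O(|V|+|E|)$, $n\le p^{O(1)}$ and $U_1,\ldots,U_p$ with the following property. The mean-partition polytope of the numbers $1,\ldots,n$ under the bounds $1\le|\pi_j|\le U_j$ has a face that maps affinely onto $\operatorname{STAB}(G)$.*

*Proof* We use a standard degree reduction. Replace each vertex $v$ by a path $v_0,v_1,\ldots,v_{2\deg v+1}$, and attach the edges formerly incident with $v$ to distinct even-indexed vertices of this path. The resulting graph $G'$ has size $O(|V|+|E|)$ and all degrees in $\{1,2,3\}$.

Requiring $z_a+z_b=1$ on every path edge $\{a,b\}$ defines a face of $\operatorname{STAB}(G')$. A stable set on this face takes either all even or all odd vertices of each path. The coordinates $z_{v_0}$ therefore map the face onto $\operatorname{STAB}(G)$. Apply Lemma 5.5(a) to $G'$. The inverse image of a face under an affine surjection of polytopes is a face, and the theorem follows. □

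We combine this with three known results.

- Computing $\alpha(G)$ for graphs of maximum degree 3 is NP-hard [8].
- Under the exponential time hypothesis, it cannot be done for these graphs in time $2^{o(|V|)}$ [12, 13].
- There is an infinite family of bounded-degree graphs whose stable set polytopes have extension complexity $2^{\Omega(|V|/\log|V|)}$ [9, Theorem 1 and the remark following it].

**Corollary 5.7** *Consider bounded-shape mean-partition problems with $\theta^i=i$, all lower bounds equal to 1, and individual upper bounds.*

(a) *Optimizing $c\cdot\bar\theta^\pi$ is NP-hard, even when $n$ and the positive integer coefficients $c_j$ are bounded by a polynomial in $p$.*

(b) *Under the exponential time hypothesis, no algorithm solves these linear problems in time $2^{o(p)}n^{O(1)}$.*

(c) *There is an infinite family of instances with $n\le p^{O(1)}$ for which $\bar P$ has extension complexity $2^{\Omega(p/\log p)}$. In particular, the extension complexity is not bounded by any polynomial in $n$ and $p$.*

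*Proof* Given a graph of maximum degree 3, remove its isolated vertices and apply Lemma 5.5(b). Replace $c_j^\gamma$ by the integer $\lceil4pn\,c_j^\gamma\rceil$, which is polynomially bounded by (5.2). After division by $4pn$, this changes the value of each partition by at most $1/4$, since every mean is at most $n$. The new minimum thus still determines $\alpha(G)$. The reflection $i\mapsto n+1-i$ turns minimization into maximization with the same coefficients. As $p=O(|V|)$, both (a) and (b) follow.

For (c), apply Theorem 5.6 to the graphs of [9]. □

Thus the exponential dependence on $p$ in Proposition 5.1 is necessary for algorithms under the exponential time hypothesis. For linear descriptions it is necessary unconditionally, up to a logarithmic factor in the exponent. Theorem 5.6 likewise transfers any stronger lower bound on linear or semidefinite descriptions of stable set polytopes; see [17] for recent progress on such bounds.

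We have not determined the complexity when the upper bounds take exactly two values. Nor do we know whether the polytopes of Sect. 4 always have polynomial extension complexity.
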